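# Gradient Budgets for Streaming Forgetting: Tight Regret Bounds for Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming unlearning updates a trained model while deletion requests arrive one at a time. Shen et al. state a regret bound of $O(\sqrt T+V_T)$ for $T$ requests, where $V_T$ is the path length of the retrained optimum, using one gradient step per request. We determine how much computation such a bound requires. Our setting has $n$ convex Lipschitz losses on the unit ball, a non-adaptive stream of $T\le n/2$ deletions, a known bound $V_T\le V$ with $V\ge1$, and $k$ single-record gradients per request. Regret is measured in the retained loss. For smooth losses, the optimal regret is

$$\Theta\Big(T\sqrt{\tfrac{\log N\,\log\log N}{nk}}\Big),\qquad N=\min\{V,\;T\sqrt{k/n}\},$$

provided that $6\le k\le n$, $kT\le nN^{1/4}$ and $N$ exceeds a constant. Without smoothness it is $\Theta(T\delta)$, where $\delta=\min\{T/n,\sqrt{V/(kT)},(nk)^{-1/3}\}$, provided that $\delta\sqrt n$ exceeds a constant. The lower bounds hold in every dimension $d\ge2n^3$, even for algorithms that know the deleted records in advance and keep a bounded summary of the data. Consequently, when half the data is deleted, regret $O(\sqrt T+V)$ takes $\Theta(\log T\log\log T)$ gradients per request with smoothness and $\Theta(\sqrt T)$ without it.

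## 1 Introduction

Machine unlearning asks for a model that behaves as if selected records had never been used in training. When requests form a long stream, retraining after each one is too expensive. Shen et al. [1] therefore measure a method by its dynamic regret against the sequence of retrained models. Their algorithm SAFE stores the training gradient at the original model, updates it with gradients of deleted records, and takes one step per request. They state a regret bound of $O(\sqrt T+V_T)$ without assuming convexity, and contrast it with the $O(\sqrt{TV_T})$ bound of online learning.

This raises three questions. The first is whether the bound holds. For SAFE as stated, it fails on a one-parameter example (Section 2.2), but a different inexpensive algorithm might achieve it. The second is whether deletion streams are easier than general online problems. With a constant number of gradients per request and $T=n/2$, online methods give regret $O(\min\{\sqrt{TV},T^{2/3}\})$ [2, 3]. The closest work on changing finite sums [4] and on variance-reduced unlearning [5] needs strong convexity. The third question is how the optimal regret actually depends on $V_T$.

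In this paper we answer these questions for convex losses. With smoothness, the dependence on path length is neither additive nor polynomial. For a constant budget $k\ge6$ and $T=n/2$, the optimal regret in high dimension is $\Theta(\sqrt{T\log V\log\log V})$ for all $V$ between a large constant and $\sqrt T$, and it stops growing beyond that range. The proposed bound is thus too small for moderate path lengths and too large for long ones. Whether it can be attained depends entirely on logarithmic factors, so we determine them exactly.

Our contributions are as follows.

- We give a multi-scale algorithm for smooth convex losses. Its analysis rests on a new inequality for the retraining path, which bounds the total movement over $H$ time scales by $O(\log H)$ rather than $O(H)$.
- We construct quadratic losses on which both logarithmic factors are necessary for every algorithm, in the parameter range stated in the abstract.
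- We show that without smoothness the online bounds cannot be improved, in high dimension and when $\delta\sqrt n$ is large. Together these results give the optimal gradient budget for regret $O(\sqrt T+V)$ when half the data is deleted.

Our upper bounds concern the retained loss and may query deleted records. They make no claim of $(\epsilon,\delta)$-certified removal. Our lower bounds apply whether or not such a certificate is required.

## 2 Background and Problem Setup

### 2.1 Background

We identify a record with its loss $f_i:\mathbb R^d\to\mathbb R$. Models lie in the Euclidean unit ball $\mathcal W$. An instance is *Lipschitz* if every $f_i$ is convex and has subgradients of norm at most 1 on $\mathcal W$. It is *smooth* if, in addition, every $\nabla f_i$ is 1-Lipschitz on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant.

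### 2.2 Streaming Unlearning Setup

One record is deleted in each of $T\le n/2$ rounds. The order is fixed beforehand and revealed online. For the analysis, we number the records so that $f_t$ is deleted in round $t$. Define

$$L_t=\frac1n\sum_{i>t}f_i,\qquad w_t^*\in\arg\min_{\mathcal W}L_t,\qquad \Gamma_t(w)=L_t(w)-L_t(w_t^*).$$

The instance has *path length at most $V$* if the minimizers can be chosen with $V_T=\sum_{t=1}^T\|w_t^*-w_{t-1}^*\|\le V$.

An algorithm receives $n,T,V$ and $w_0^*$, and also $\nabla L_0(w_0^*)$ in the smooth case. In round $t$ it makes at most $k$ *queries* and outputs $w_t\in\mathcal W$. A query returns the value and a subgradient of one record, deleted or retained, at one point. The regret is $\sum_{t=1}^T\Gamma_t(w_t)$.

Our lower bounds apply to a stronger class. An *informed algorithm with an $M$-bit summary*:

- knows the whole request sequence and the full description of every record that will be deleted;
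- receives $M$ bits computed from the entire data set by an arbitrary procedure;
- may spend all $kT$ queries before the first round, and may query and output points outside $\mathcal W$.

**Relationship to SAFE.** The risk in [1] is $\frac n{n-t}L_t$ plus a nonnegative forgetting term that vanishes at $w_t^*$. Every lower bound below therefore also bounds that regret, for any weight on the forgetting term.

SAFE outputs a point whose mean is within $O(T^{-1/2})$ of $w_0^*$. Consider logistic regression with only a bias parameter and $n/2$ labels of each kind, and delete $T=n/4$ positive labels. Then $w_t^*=\ln(1-2t/n)$ and $V_T=\ln2$. By Jensen's inequality, SAFE has expected excess loss $\Omega(1)$ in every round $t\ge T/2$. Its regret is $\Omega(T)$, so Theorem 2(ii) of [1] does not hold as stated.

**Relationship to Online Learning.** Two features distinguish this problem from online learning with noisy gradients. The objective drifts slowly, and the same record can be queried at two points. We show that the second feature lowers the optimal regret only when the losses are smooth.

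## 3 Multi-Scale Streaming Unlearning

We first introduce an estimator of gradient differences (Section 3.1) and then use it at many time scales (Section 3.2). Section 3.3 states the guarantees. All proofs are in Appendix A.2.

### 3.1 Gradient Difference Estimator

Extend $L_t$ and $w_t^*$ to all integers by keeping them constant for $t\le0$ and for $t\ge T$. Put $w_t=w_0^*$ for $t\le0$. Since $\Gamma_t(x)=\max_{y\in\mathcal W}[L_t(x)-L_t(y)]$,

$$|\Gamma_t(x)-\Gamma_s(x)|\le 2|t-s|/n\qquad(x\in\mathcal W).\tag{1}$$

For a smooth instance, let

$$\rho_t(x,y)^2=\frac1n\sum_{i>t}\|\nabla f_i(x)-\nabla f_i(y)\|^2,$$

with $t$ clipped to $[0,T]$. This is a pseudometric, and it is nonincreasing in $t$. Every convex $f$ with 1-Lipschitz gradient satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2[f(x)-f(y)-\langle\nabla f(y),x-y\rangle]$ [6, Theorem 2.1.5]. Summing this inequality and using the optimality of $w_t^*$ gives

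$$\rho_t(x,w_t^*)^2\le2\Gamma_t(x)\qquad(x\in\mathcal W).\tag{2}$$

For $0\le s\le t\le T$, draw $i$ uniformly from $(t,n]$ and $r$ uniformly from $(s,t]$. Define

$$\mathrm{Diff}(t,y;s,x)=\frac{n-t}n\big(\nabla f_i(y)-\nabla f_i(x)\big)-\frac{t-s}n\nabla f_r(x).$$

The last term is zero if $s=t$, and negative times are replaced by 0. This estimator uses three queries and satisfies

$$\mathbb E\,\mathrm{Diff}=\nabla L_t(y)-\nabla L_s(x),\qquad \mathbb E\|\mathrm{Diff}\|^2\le2\rho_t(x,y)^2+2(t-s)^2/n^2.\tag{3}$$

When $x$ is the original model, it is essentially the estimator of [5].

### 3.2 Incremental Optimization

The algorithm has a parameter $P$ with $C_0\le P\le T/\sqrt n$. Let $J$ be the largest integer with $2^J\sqrt J\le P$, and set

$$K=J\Big\lceil \frac T{J2^J}\Big\rceil,\qquad \ell_j=2^jK,\qquad \eta=\frac{P\sqrt n}{64T}.$$

Because $J2^J\le P^2\le T$, we have

$$T\le\ell_J\le2T,\qquad \sqrt J\,T/P\le K\le6\sqrt J\,T/P,\qquad\eta\le1/64.\tag{4}$$

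**Anchors.** For $0\le j\le J$, period $a$ of level $j$ is the set of rounds $I_{j,a}=(a\ell_j,(a+1)\ell_j]$. Let $a_j(t)$ index the period that contains $t$. Draw independent *anchor times* $\tau_{j,a}$, each uniform in $I_{j,a-2}$. For $j<J$, put $\tau=\tau_{j,a}$ and $\tau'=\tau_{j+1,\lfloor a/2\rfloor}$. Then

$$(a-5)\ell_j<\tau'<\tau\le(a-1)\ell_j.\tag{5}$$

The difference $\Delta_{j,a}=\nabla L_\tau(w_\tau)-\nabla L_{\tau'}(w_{\tau'})$ is therefore determined before period $I_{j,a-1}$ begins. It vanishes for $a\le1$, and in that case we set $\widehat\Delta_{j,a}=0$.

**Algorithm 1.** In round $t=1,\dots,T$:

1. Let $j=t\bmod J$ and $a=a_j(t)+1$. If $a\ge2$, draw one Diff sample for $\Delta_{j,a}$. Once all $\ell_j/J$ samples for this pair have been drawn, call their mean $\widehat\Delta_{j,a}$.
2. With $\tau=\tau_{0,a_0(t)}$, form
$$g_t=\nabla L_0(w_0^*)+\sum_{j<J}\widehat\Delta_{j,a_j(t)}+\mathrm{Diff}(t,w_{t-1};\tau,w_\tau).$$
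3. Output the projection $w_t$ of $w_{t-1}-\eta g_t$ onto $\mathcal W$.

Each round uses at most six queries and one gradient step.

### 3.3 Theoretical Results

Write $\varphi(N)=\ln(N+16)\ln\ln(N+16)$. Throughout, $1\le T\le n/2$, $V\ge1$ and $k\ge1$.

**Theorem 1 (smooth losses).** *Let $k\le n$ and $N=\min\{V,T\sqrt{k/n}\}$.*

*(i) If $k\ge6$, some algorithm has expected regret at most $CT\sqrt{\varphi(N)/(nk)}$ on every smooth instance of path length at most $V$, in every dimension.*

*(ii) Suppose $N\ge C_0$, $kT\le nN^{1/4}$ and $d\ge2n^3$. Every informed algorithm with a summary of at most $dN^{1/4}$ bits has expected regret at least $cT\sqrt{\varphi(N)/(nk)}$ on some smooth instance of path length at most $V$. All losses in this instance are quadratic.*

**Theorem 2 (nonsmooth losses).** *Let $\delta=\min\{T/n,\sqrt{V/(kT)},(nk)^{-1/3}\}$.*

*(i) Some algorithm has expected regret at most $CT\delta$ on every Lipschitz instance of path length at most $V$.*

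*(ii) Suppose $\delta\ge C_0/\sqrt n$ and $d\ge2n^3$. Every informed algorithm with a summary of at most $cd(1+kT\delta^2)$ bits has expected regret at least $cT\delta$ on some Lipschitz instance of path length at most $V$.*

Theorem 2(i) follows from standard online arguments [2, 3]. The new part is its optimality for deletion streams.

**Corollary 3.** *Let $T=\lfloor n/2\rfloor$ and $d\ge2n^3$, and fix a sufficiently large constant $C_1$. Consider the least $k$ such that, for every $V\ge1$, some algorithm guarantees expected regret at most $C_1(\sqrt T+V)$. As $n\to\infty$, this $k$ is $\Theta(\log T\log\log T)$ for smooth instances and $\Theta(\sqrt T)$ for Lipschitz instances. The implied constants depend only on $C_1$.*

The main ingredient of Theorem 1(i) bounds the movement of the retrained model at all scales together. Let $\bar w^j_a$ be the mean of $w_s^*$ over $a\le s<a+\ell_j$, and define

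$$\gamma_j(a)=\frac1{\ell_j}\sum_{s=a}^{a+\ell_j-1}\Gamma_s(\bar w_a^j),\qquad\gamma_j=\sum_{a\in\mathbb Z}\gamma_j(a).$$

**Lemma 4.** *Let $\ell_j=2^jK$ for an integer $K\ge1$, and let $H\ge2$ satisfy $\ell_H\le8T$. Every smooth instance satisfies*

$$\sum_{j=0}^H\frac{\gamma_j}{\ell_j}\le C\,\frac Tn\log H.$$

Inequality (1) bounds each summand by $O(T/n)$. Using only that bound would give $\log^2N$ in place of $\varphi(N)$.

## 4 Hard Instances

### 4.1 Common Setting

Let $\Omega$ be a set of positive integers below $T/2$. Identify $\mathbb C^\Omega$ with $\mathbb R^p$, where $p=2|\Omega|$, so that Hermitian matrices become symmetric. Split the model as $w=(x,v)\in\mathbb R^p\times\mathbb R^{d_0}$. Then $d_0=d-p\ge d/2\ge n^3$.

Given a unit vector $z\in\mathbb C^\Omega$ with positive entries, define for real $t$

$$U_t=\mathrm{diag}\big(e^{2\pi\mathrm imt/T}\big)_{m\in\Omega},\qquad x_t=(U_t-I)z.$$

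Thus $x_0=x_T=0$ and $\|x_t\|\le2$. The deleted records will be public, and they will steer $x$ along this curve.

The $n'=n-T$ records that are never deleted depend on hidden matrices

$$X_i=\Lambda G+Z_i\qquad(T<i\le n).$$

Here $\Lambda=\mathrm{diag}(\Lambda_m)$ is public and positive. The matrices $G$ and $Z_i$ are independent, of size $p\times d_0$, with independent $\mathcal N(0,1/d_0)$ entries. These records will force $v$ to track a multiple of $G^\top x_t$.

A *probe* chooses $i$ and $v$ and observes $X_iv$. It then chooses $u$ and observes $X_i^\top u$.

**Lemma 5.** *Suppose $d_0\ge2Q$ and $z_m^2\Lambda_m^2Q\le1$ for all $m$. A procedure receives $M$ bits about the hidden matrices, makes $Q$ adaptive probes, and outputs $y_1,\dots,y_T$. Then*

$$\Pr\Big[\frac1T\sum_{t=1}^T\|y_t-G^\top x_t\|^2\le\frac1{16}\Big]\le2^M\exp\Big(-\frac{d_0}{10\max_mz_m^2}\Big).$$

A probe reveals only one linear combination of the rows of $X_i$. Different frequencies must therefore share the query budget, and this produces the factor $\log N$.

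### 4.2 Steering by Convex Deletions

The factor $\log\log N$ comes from the deleted records. We use their curvature to move the optimum against a stiffness that grows with the number of scales.

For an integer $J\ge2$, let $\Omega$ be the union of the bands $\Omega_j=[4^j,2\cdot4^j)\cap\mathbb Z$ with $J<j\le2J$. For $m\in\Omega_j$, put

$$b_m=2^{-j},\qquad z_m=\frac{\kappa}{mb_m\sqrt J},\qquad\beta=\mathrm{diag}(b_m^2),\qquad\alpha=\frac{\ln2}{2\pi}\ln J,$$

where $\kappa$ normalizes $z$. Since $1\le mb_m^2<2$ and $\sum_mb_m^2=J$, we have $1\le\kappa\le2$ and $z_m\le2b_m/\sqrt J$.

**Lemma 6.** *There are Hermitian matrices $H_t$, for $0\le t\le T$, with*

$$\alpha T\beta\preceq H_t\preceq(\alpha+2\pi)T\beta$$

*and the following property. Put $\Phi_t(x)=\frac12\langle x-x_t,H_t(x-x_t)\rangle$. For $r=1,\dots,T$, the quadratic $\Phi_{r-1}-\Phi_r$ has Hessian between $0$ and $2\pi I$, and its gradient has norm at most $C$ on the ball of radius 10.*

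## 5 Conclusion

We determined the optimal regret of convex streaming unlearning under a gradient budget, in high dimension and over the ranges of Theorems 1 and 2. For smooth losses, the path length enters only through $\sqrt{\log N\log\log N}$. For nonsmooth losses, the multiplicative dependence from online learning remains. When half the data is deleted, neither class admits regret $O(\sqrt T+V_T)$ with a constant budget. Our results leave open the rates in low dimension, under adaptive requests, and with certified removal.

## A Appendix

### A.1 Related Work

**Machine unlearning.** Descent-to-Delete [7] handles sequential requests with gradient descent and noise. Van Waerebeke et al. [5] use variance reduction anchored at the trained model, for one forget set and strongly convex losses. Other lower bounds concern statistical utility [8] or storage [9, 10], rather than regret under a query budget.

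**Online learning and finite sums.** The $\sqrt{T(1+V)}$ rate is optimal for adversarial convex losses [11]. Noisy gradients and variation budgets are studied in [3, 12]. The closest problem to ours is continual finite-sum minimization [4], in which records are inserted. For strongly convex losses and accuracy $\varepsilon$, that work gives $\tilde O(n/\varepsilon^{1/3}+1/\sqrt\varepsilon)$ queries and rules out exponents below $1/4$ for a restricted class of methods. It leaves losses without strong convexity open.

**Techniques.** Anchored gradient differences come from SVRG [13]. Nested anchors and trees of differences appear in [14, 15]. The decomposition over levels in Lemma 4 is the Rademacher–Menshov device. Conditioning Gaussian matrices on adaptive products is standard in query lower bounds, for example [16]. Lemma 6 was suggested by the logarithmic growth of triangular truncations of the Hilbert matrix, which also underlies the vector paraproduct examples of [17].

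### A.2 Theoretical Proofs

#### Proof of Lemma 4

**Step 1: a recurrence across scales.** Fix $j$ and write $\ell=\ell_j$. Consider the adjacent windows $[m-\ell,m)$ and $[m,m+\ell)$. Let $x_-,x_+$ be their mean minimizers, and let $\bar L_-,\bar L_+$ be their mean objectives. Convexity at $(x_-+x_+)/2$ gives

$$\gamma_{j+1}(m-\ell)\le\frac{\gamma_j(m-\ell)+\gamma_j(m)}2+\frac14\big[(\bar L_--\bar L_+)(x_+)-(\bar L_--\bar L_+)(x_-)\big].$$

Counting the occurrences of each record gives

$$\bar L_--\bar L_+=\frac\ell n\sum_{r=1}^T\mu_j(m-r)f_r,\qquad \mu_j(h)=\frac{(\ell-|h|)_+}{\ell^2}.$$

Here $\mu_j$ is a probability distribution on $\mathbb Z$. Summing over $m$ yields $\gamma_{j+1}\le\gamma_j+\frac{\ell_j}{4n}\kappa_j$, where

$$\kappa_j=\sum_{r=1}^T\sum_h\mu_j(h)\big[f_r(\bar w^j_{r+h})-f_r(\bar w^j_{r+h-\ell})\big].$$

By convexity and (1), $\gamma_0(a)\le2K/n$. Moreover, $\gamma_0(a)$ vanishes for all but $T+K$ values of $a$. Unrolling the recurrence therefore gives

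$$\sum_{j=0}^H\frac{\gamma_j}{\ell_j}\le\frac{CT}n+\frac1{4n}\sum_{j<H}\theta_j\kappa_j,\qquad\theta_j=1-2^{j-H}\in(0,1).\tag{6}$$

**Step 2: linearization.** Only minimizers $w_s^*$ with $|s|\le9T$ occur in the $\kappa_j$. Replace the others by zero. This gives a sequence $\mathbf w$ with $\|\mathbf w\|_2^2\le CT$, and from now on $\bar w^j$ denotes its moving average.

Let $g^j_r=\nabla f_r(\bar w^j_r)$ for $1\le r\le T$, and $g_r^j=0$ otherwise. Let $y^j_r=\sum_h\mu_j(h)(\bar w^j_{r+h}-\bar w^j_{r+h-\ell})$. Apply smoothness to the first term in $\kappa_j$ and convexity to the second, both at $\bar w_r^j$. We obtain

$$\kappa_j\le\langle g^j,y^j\rangle+\frac12\sum_h\mu_j(h)\sum_r\|\bar w^j_{r+h}-\bar w^j_r\|^2.\tag{7}$$

For $\xi\in[-\pi,\pi]\setminus\{0\}$, put $\phi_j(\xi)=\min\{\ell_j|\xi|,1/(\ell_j|\xi|)\}$. Then $\sum_j\phi_j\le4$. The map $\mathbf w\mapsto\bar w^j$ has a Fourier multiplier $\psi_j$ with $|\psi_j|\le\min\{1,\pi/(\ell_j|\xi|)\}$. Hence

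$$|(e^{\mathrm ih\xi}-1)\psi_j|\le C\phi_j\qquad(|h|\le\ell_j).$$

Since $\psi_{j+1}-\psi_j=\frac12(e^{\mathrm i\ell_j\xi}-1)\psi_j$, the multipliers of $\bar w^{j+1}-\bar w^j$ and of $y^j$ are also bounded by $C\phi_j$. By Parseval's identity, the last terms of (7) sum over $j$ to at most $CT$.

**Step 3: decomposition over levels.** For a set $S$ of levels, define

$$e(S)^2=\frac1{2\pi}\int\Big(\sum_{j\in S}\phi_j\Big)^2\|\widehat{\mathbf w}\|^2\,d\xi.$$

For disjoint sets, $\sum_S e(S)^2\le16\|\mathbf w\|_2^2$.

Split $\{0,\dots,H-1\}$ recursively into a binary tree of intervals, of depth $\lceil\log_2H\rceil$. Write $S'$ for the parent of $S$. Then

$$g^j=g^0+\sum_{S\ni j,\ S\text{ not the root}}\big(g^{\min S}-g^{\min S'}\big).$$

Smoothness and Step 2 give

$$\|g^{\min S}-g^{\min S'}\|_2\le\|\bar w^{\min S}-\bar w^{\min S'}\|_2\le Ce(S'),\qquad\Big\|\sum_{j\in S}\theta_jy^j\Big\|_2\le Ce(S').$$

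Also $\|g^0\|_2\le\sqrt T$, and the intervals at each depth are disjoint. Therefore

$$\sum_{j<H}\theta_j\langle g^j,y^j\rangle\le C\sqrt T\|\mathbf w\|_2+C\sum_Se(S')^2\le CT\log H.$$

Together with (6) and (7), this proves the lemma. ∎

#### Proof of Theorem 1(i)

We first prove a claim about Algorithm 1. Suppose a fixed sequence $u_1,\dots,u_T\in\mathcal W$ has path length at most $2P$ and satisfies $\Gamma_t(u_t)\le2/\sqrt n$. We claim that the expected regret $\mathcal R$ satisfies

$$\mathcal R\le CT\sqrt{J\log J/n}.\tag{8}$$

**Step 1: descent.** The differences $\Delta_{j,a_j(t)}$ telescope, and the anchor time at level $J$ is nonpositive. Hence

$$g_t=\nabla L_t(w_{t-1})+\zeta_t+e_t,\qquad e_t=\sum_{j<J}\big(\widehat\Delta_{j,a_j(t)}-\Delta_{j,a_j(t)}\big),$$

where $\zeta_t$ is the centered error of the Diff call in line 2. The projection satisfies

$$2\eta\langle g_t,w_t-u_t\rangle\le\|w_{t-1}-u_t\|^2-\|w_t-u_t\|^2-\|w_t-w_{t-1}\|^2.$$

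Combining this with convexity, smoothness and Young's inequality gives

$$L_t(w_t)-L_t(u_t)\le\frac{\|w_{t-1}-u_t\|^2-\|w_t-u_t\|^2}{2\eta}+\eta\|\zeta_t\|^2+\langle\zeta_t,u_t-w_{t-1}\rangle+2\|e_t\|.$$

The inner product has mean zero. Summing over $t$,

$$\mathcal R\le\frac{2+4P}\eta+\frac{2T}{\sqrt n}+\eta\sum_t\mathbb E\|\zeta_t\|^2+2\sum_t\mathbb E\|e_t\|.\tag{9}$$

**Step 2: step noise.** The value of $\tau_{j,a}$ does not affect any iterate in $I_{j,a-2}$. Thus, for $\tau=\tau_{j,a}$, the quantity $\mathbb E\Gamma_\tau(w_\tau)$ is the mean of $\mathbb E\Gamma_s(w_s)$ over that period. For every level $j$ this gives

$$\sum_{t=1}^T\mathbb E\,\Gamma_\tau(w_\tau)\le\mathcal R,\qquad\tau=\tau_{j,a_j(t)}.\tag{10}$$

At level 0 we have $t-\tau\le3K$. By (2) and (1),

$$\rho_t(w_{t-1},w_\tau)^2\le4\Gamma_{t-1}(w_{t-1})+4\Gamma_\tau(w_\tau)+CK/n.$$

Now (3) and (10) yield

$$\sum_t\mathbb E\|\zeta_t\|^2\le16\mathcal R+CTK/n.\tag{11}$$

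**Step 3: anchor error.** Each $e_t$ is a sum of martingale differences with deterministic coefficients, so the variances add. With $\tau,\tau'$ as in (5) for $a=a_j(t)$,

$$\mathbb E\|e_t\|^2\le\sum_{j<J}\frac J{\ell_j}\,\mathbb E\Big[2\rho_\tau(w_\tau,w_{\tau'})^2+\frac{32\ell_j^2}{n^2}\Big].$$

Since $\rho_\tau\le\rho_{\tau'}$, inequality (2) gives

$$\rho_\tau(w_\tau,w_{\tau'})^2\le6\Gamma_\tau(w_\tau)+6\Gamma_{\tau'}(w_{\tau'})+3\rho_\tau(w_\tau^*,w_{\tau'}^*)^2.$$

To bound the last term, fix $j$ and $a$. At least $4\ell_j$ windows $[m,m+\ell_{j+3})$ contain the range in (5). For such a window, put $x=\bar w^{j+3}_m$. The anchor times are uniform on subintervals of lengths $\ell_j$ and $2\ell_j$, so

$$\mathbb E\rho_\tau(w_\tau^*,w_{\tau'}^*)^2\le4\mathbb E\Gamma_\tau(x)+4\mathbb E\Gamma_{\tau'}(x)\le48\gamma_{j+3}(m).$$

Average over these windows. Each window occurs for at most five values of $a$, so the sum over $a$ is at most $C\gamma_{j+3}/\ell_{j+3}$.

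Each period contains at most $\ell_j$ rounds. Using (10) and Lemma 4 with $H=J+2$, we obtain

$$\sum_t\mathbb E\|e_t\|^2\le C\frac JK\mathcal R+C\frac{TJ\log J}n.$$

By the Cauchy–Schwarz and Young inequalities,

$$2\sum_t\mathbb E\|e_t\|\le\frac{\mathcal R}4+C\frac{TJ}K+CT\sqrt{\frac{J\log J}n}.\tag{12}$$

Insert (11) and (12) into (9). The multiples of $\mathcal R$ on the right total at most $\mathcal R/2$. By (4) and $P\le T/\sqrt n$, each of $P/\eta$, $\eta TK/n$ and $TJ/K$ is at most $CT\sqrt{J/n}$. This proves (8).

**Step 4: general $k$.** Let $q=\lfloor k/6\rfloor$ and $\bar P=T\sqrt{q/n}$. If $\bar P<C_0$, always output $w_0^*$. By (1), the regret is at most $2T^2/n\le CT/\sqrt{nk}$.

Otherwise, replace every record by $q$ copies and every request by $q$ consecutive requests. Run Algorithm 1 on this instance, which has $qn$ records and $qT$ rounds, with $P=\min\{\max\{V,C_0\},\bar P\}$. For each original request, output the mean of its $q$ iterates. By convexity and (1), the original regret is at most $1/q$ times the new regret, plus $2T/n$.

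It remains to supply the sequence $u$.

- If $P\ge V$, use $w_t^*$ during all $q$ copies of round $t$. Its excess loss is at most $2/n\le2/\sqrt{qn}$.
- If $P<V$, then $P=\bar P$. Use minimizers of the new instance, refreshed every $\lceil\sqrt{qn}\rceil$ rounds. There are at most $\bar P$ changes, and the excess loss is at most $2/\sqrt{qn}$.

In both cases (8) applies. Since $J\log J\le C\varphi(N)$, the theorem follows. ∎

#### Proof of Lemma 5

Fix the random coins. By a union bound over the $2^M$ summaries, it suffices to treat a deterministic procedure with $M=0$.

**Reduction to estimating $G$.** The real coordinates of $x_t$ are $z_m(\cos(2\pi mt/T)-1)$ and $z_m\sin(2\pi mt/T)$. These sines and cosines are orthogonal to each other and to constants on $\{1,\dots,T\}$. Let $\widehat G$ be the matrix whose rows are the corresponding Fourier coefficients of $(y_t)$, that is, $\frac2{z_mT}\sum_ty_t\cos(2\pi mt/T)$ and its sine analogue. Bessel's inequality gives

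$$\frac1T\sum_t\|y_t-G^\top x_t\|^2\ge\|W^{1/2}(\widehat G-G)\|_F^2.$$

Here $W$ is diagonal, with entry $z_m^2/2$ on both real coordinates of $m$. In particular, $\operatorname{tr}W=1$.

**The conditional law of $G$.** Whenever a probe uses a vector $v$, also reveal $Gv$ and every $Z_iv$. Each observation is a linear function of a Gaussian array, chosen from earlier observations. By induction over observations, conditioning on the transcript gives the same law as conditioning on these linear functions held fixed.

Let $e_1,\dots,e_{d'}$ be an orthonormal basis of the orthogonal complement of all probed vectors $v$. Then $d'\ge d_0/2$. Let $\Pi_i$ project onto the span of the vectors $u$ used with record $i$, and put $\Pi=\sum_i\Pi_i$. Then $\operatorname{tr}\Pi\le Q$.

On this complement, the observations are exactly the vectors $\Pi_i(\Lambda Ge_l+Z_ie_l)$. Conditionally on the transcript, the vectors $Ge_l$ are therefore independent Gaussians with covariance $d_0^{-1}(I+\Lambda\Pi\Lambda)^{-1}$. Since $(I+\Lambda\Pi\Lambda)^{-1}\succeq I-\Lambda\Pi\Lambda$, the hypothesis gives

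$$\operatorname{tr}\big[W(I+\Lambda\Pi\Lambda)^{-1}\big]\ge1-\frac{\operatorname{tr}\Pi}{2Q}\ge\frac12.$$

**A small-ball bound.** The vector $\zeta=(W^{1/2}(\widehat G-G)e_l)_{l\le d'}$ is conditionally Gaussian. Put $\theta=d_0/\max_mz_m^2$. The covariance $\Sigma$ of $\zeta$ satisfies $\operatorname{tr}\Sigma\ge1/4$ and $2\theta\Sigma\preceq I$. Whatever the mean of $\zeta$,

$$\mathbb Ee^{-\theta\|\zeta\|^2}\le\det(I+2\theta\Sigma)^{-1/2}\le2^{-\theta\operatorname{tr}\Sigma}\le2^{-\theta/4},$$

where we used $1+s\ge2^s$ on $[0,1]$. Markov's inequality gives $\Pr[\|\zeta\|^2\le1/16]\le e^{\theta/16}2^{-\theta/4}\le e^{-\theta/10}$. Finally, $\|\zeta\|\le\|W^{1/2}(\widehat G-G)\|_F$. ∎

#### Proof of Lemma 6

We use Hilbert's inequality [18]: a matrix indexed by distinct integers, with zero diagonal and entries $1/(m-m')$ elsewhere, has operator norm at most $\pi$.

**Construction.** Put $a_{jj}=\pi$ and $a_{jj'}=\mathrm i/(j-j')$ for $j\ne j'$. This matrix is Hermitian, with spectrum in $[0,2\pi]$. For $m\in\Omega_j$ and $m'\in\Omega_{j'}$, define

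$$A_{mm'}=a_{jj'}b_mb_{m'},\qquad B_{mm'}=\frac{\mathrm iTA_{mm'}}{2\pi(m-m')}\ \ (m\ne m'),\qquad B_{mm}=0.$$

The restrictions of $b$ to the bands are orthonormal. Hence $0\preceq A\preceq2\pi I$, and the diagonal part of $A$ is $\pi\beta$.

The matrix $B$ is Hermitian. Write $A$ as a sum of positive rank-one matrices and apply Hilbert's inequality to each of them. This gives

$$|\langle x,Bx\rangle|\le\frac T2\sum_mA_{mm}|x_m|^2=\frac{\pi T}2\langle x,\beta x\rangle.$$

Set

$$H_t=U_tBU_t^*+\big[(\alpha+\pi/2)T+\pi(T-t)\big]\beta.$$

The asserted bounds on $H_t$ follow, and differentiation gives $-\dot H_t=U_tAU_t^*$. The Hessian of $\Phi_{r-1}-\Phi_r$ is $\int_{r-1}^rU_tAU_t^*\,dt$, so it lies between $0$ and $2\pi I$. The gradient of $\Phi_{r-1}-\Phi_r$ is

$$\int_{r-1}^r\big[U_tAU_t^*(x-x_t)+H_t\dot x_t\big]\,dt.$$

It therefore suffices to prove $\|H_t\dot x_t\|\le C$.

**Cancellation.** We have $\dot x_t=U_t\dot x_0$ and $(\dot x_0)_m=2\pi\mathrm i\kappa/(Tb_m\sqrt J)$. In particular, $\|T\beta\dot x_0\|\le4\pi$. It remains to bound $(B+\alpha T\beta)\dot x_0$. For $m\in\Omega_j$, its $m$-th entry is $\kappa b_mE_m/\sqrt J$, where

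$$E_m=\mathrm i\ln2\,\ln J-\sum_{j'}a_{jj'}\sum_{m'\in\Omega_{j'}\setminus\{m\}}\frac1{m-m'}.$$

For $j'<j$, the inner sum is $O(4^{j'-j})$. For $j'>j$, we have $m'\ge2m$, and the inner sum is $-\ln2+O(4^{j-j'})$. Hence

$$E_m=\mathrm i\ln2\Big(\ln J-\sum_{h=1}^{2J-j}\frac1h\Big)-\pi\sum_{m'\in\Omega_j\setminus\{m\}}\frac1{m-m'}+O(1).$$

The expression in parentheses is $\ln\frac J{2J-j+1}+O(1)$. Its mean square over $j$ is bounded, because $\frac1J\sum_{h=1}^J\ln^2(J/h)\le2$.

By Hilbert's inequality applied to the all-ones vector, the sum over $m'$ has mean square at most $\pi^2$ on each band. Since $b_m^2=1/|\Omega_j|$, we conclude that $\frac1J\sum_mb_m^2|E_m|^2\le C$. ∎

#### Conventions for the Lower Bounds

We construct instances on the ball of radius 10 whose Lipschitz constant, and smoothness constant where required, are $O(1)$. Replacing $f(w)$ by $f(10w)/C$ then gives admissible instances. This divides the path length by 10 and the regret by a constant.

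For an $h\times d_0$ matrix with independent $\mathcal N(0,1/d_0)$ entries and $h\le d_0$, all singular values lie within $\sqrt{h/d_0}+s$ of 1 with probability at least $1-2e^{-d_0s^2/2}$ [19, Theorem II.13]. Apply this to $G$ and to the matrix $Z$ obtained by stacking the $Z_i$. Both have at most $n^2$ rows. Let $\mathcal E$ be the event that all their singular values lie within $2/\sqrt n$ of 1. The hypotheses of both theorems force $n$ to be large, so $\Pr[\mathcal E]\ge0.9$.

In both constructions, every instance in $\mathcal E$ is admissible and has $w_0^*=0$. The deleted records are not random, and one probe answers a query to any other record. Lemma 5 therefore applies with $Q=kT\le d_0/2$. Outside $\mathcal E$, we simulate the algorithm with the same initial data and stop it after $Q$ queries.

If the bound in Lemma 5 is at most $0.1$, then $\mathcal E$ and a large tracking error occur together with probability at least $0.8$. Regret is nonnegative on $\mathcal E$. Averaging then gives one fixed admissible instance with large expected regret.

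#### Proof of Theorem 1(ii)

**Parameters.** Use Section 4.2 with $J=\lfloor\frac18\log_2N\rfloor$. Then $N^{-1/2}\le b_m^2\le N^{-1/4}$. All frequencies are below $2\sqrt N<T/2$, since $T\ge N\ge C_0$. Below, $o(1)$ refers to $N\to\infty$, uniformly in the other parameters. Set

$$\sigma=\frac12\sqrt{\frac{\alpha J}{nk}},\qquad D=\Big(\frac{\alpha T}n\beta\Big)^{1/2},\qquad\Lambda=\sigma D^{-1},\qquad\epsilon=\sigma\|D^{-1}\|^2.$$

Then $z_m^2\Lambda_m^2kT\le4\sigma^2nk/(\alpha J)=1$, as Lemma 5 requires. Both $\sigma$ and $\|D\|$ are $o(1)$. The conditions $N\le T\sqrt{k/n}$ and $kT\le nN^{1/4}$ give, respectively,

$$\epsilon\le\frac12\sqrt{\frac J{\alpha N}}=o(1),\qquad\|\Lambda^{-1}\|^2\le\frac{4n}J.\tag{13}$$

Also $\|\Lambda\|^2=\sigma\epsilon$.

**Records.** Define

$$f_r(x,v)=\Phi_{r-1}(x)-\Phi_r(x)\qquad(r\le T),$$

$$f_i(x,v)=\frac12\|Dx-X_iv\|^2+\frac\sigma2\|v\|^2+\Big[\frac{\Phi_T(x)}{n'}-\frac12\|Dx\|^2\Big]\qquad(i>T).$$

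The bracket is convex because $H_T\succeq nD^2$. On $\mathcal E$ we have $\|X_i\|\le C$, and also $\|H_T\|/n'\le C$. Together with Lemma 6, this shows that all records are convex quadratics with the required bounds.

Summing the records gives

$$nL_t(x,v)=\Phi_t(x)+n'\sigma\Big[-\langle x,Yv\rangle+\frac12\langle v,(I+E)v\rangle\Big],$$

where

$$Y=G+\Lambda^{-1}\frac1{n'}\sum_iZ_i,\qquad E=\frac1{n'\sigma}\sum_iX_i^\top X_i.$$

On $\mathcal E$, we have $\|\frac1{n'}\sum_iZ_i\|\le2/\sqrt{n'}$, so $\|Y-G\|=o(1)$ by (13). Moreover, $\|E\|\le8(\|\Lambda\|^2+1/n')/\sigma$. By (13), $1/n'\le\|\Lambda\|^2$ for large $J$, so $\|E\|\le16\epsilon$. Finally, $H_t\succeq(n'\sigma/\epsilon)I$.

**Minimizers.** Since $2\langle x,Yv\rangle\le\frac12\|v\|^2+2\|Y\|^2\|x\|^2$ and $\epsilon$ is small,

$$\nabla^2(nL_t)\succeq\frac12\,\mathrm{diag}(H_t,\ n'\sigma I).\tag{14}$$

The unique global minimizer $(x_t^*,v_t^*)$ solves

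$$v_t^*=(I+E)^{-1}Y^\top x_t^*,\qquad x_t^*-x_t=n'\sigma H_t^{-1}Yv_t^*.$$

The second equation gives $\|x_t^*-x_t\|\le2\epsilon\|x_t^*\|$. Thus

$$x_t^*=x_t+o(1),\qquad v_t^*=G^\top x_t+o(1).$$

The minimizers lie inside the ball of radius 10. Since $x_0=0$, both $w_0^*$ and $\nabla L_0(w_0^*)$ vanish, and they reveal nothing about the hidden matrices.

**Path length.** Write $\Delta=(\Delta_x,\Delta_v)=w_t^*-w_{t-1}^*$. Then $\nabla^2(nL_t)\Delta=\nabla f_t(w_{t-1}^*)$. The right side has norm at most $C$ and has no $v$-component. Taking the inner product with $\Delta$ and using (14) gives

$$\tfrac12\alpha TN^{-1/2}\|\Delta_x\|^2\le C\|\Delta_x\|.$$

Also $\|\Delta_v\|\le2\|\Delta_x\|$. Summing over $t$ gives $V_T\le C\sqrt N\le V$.

**Regret.** Let $v_t$ be the $v$-component of the output. By (14) and $n'\ge n/2$,

$$\Gamma_t(w_t)\ge\frac\sigma8\|v_t-v_t^*\|^2.$$

Apply Lemma 5 with $y_t=v_t$. Since $\max_mz_m^2\le4N^{-1/4}/J$ and $M\le2d_0N^{1/4}$, its bound is at most

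$$2^{2d_0N^{1/4}}\exp(-d_0JN^{1/4}/40)\le0.1.$$

On $\mathcal E$ and outside that exceptional event, $\frac1T\sum_t\|v_t-v_t^*\|^2\ge1/25$. The regret is then at least $\sigma T/200$. Since $\alpha J\ge c\varphi(N)$, the theorem follows. ∎

#### Proof of Theorem 2

**Part (i).** Always outputting $w_0^*$ has regret at most $2T^2/n$, by (1).

Alternatively, take $k$ projected stochastic subgradient steps per round. Each step uses $\frac{n-t}n$ times a subgradient of a uniformly chosen retained record. Output the mean of the round's $k$ query points.

The telescoping argument of [2] applies to any comparator sequence of path length at most $P$. With step size $\eta$, it bounds the expected regret against that sequence by $\frac{2+2P}{k\eta}+\frac{\eta T}2$. Optimizing $\eta$ gives $O(\sqrt{(1+P)T/k})$. Taking the minimizers as comparators gives $O(\sqrt{TV/k})$.

Finally, let $K=\lceil n(nk)^{-1/3}\rceil$. If $K>T$, the first bound is already $O(T(nk)^{-1/3})$. Otherwise, use minimizers refreshed every $K$ rounds. Their path length is at most $2T/K$, and their excess loss is at most $2(nk)^{-1/3}$ per round. The regret is again $O(T(nk)^{-1/3})$.

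**Part (ii).** Put

$$\sigma=\delta/2,\qquad m_0=\lceil kT\sigma^2\rceil,\qquad\Omega=\{1,\dots,m_0\},\qquad z_m=m_0^{-1/2},\qquad\Lambda=\sigma I.$$

The definition of $\delta$ gives $m_0\le V$ and $n\sigma m_0\le T$. Since $\delta\ge C_0/\sqrt n$, we also have $m_0<T/2$ and $k\le\sqrt n$. The hypotheses of Lemma 5 hold. Define

$$f_r(x,v)=n'\sigma\langle x_r-x_{r-1},x\rangle\qquad(r\le T),$$

$$f_i(x,v)=\|\sigma x-X_iv\|+\frac\sigma2\big(\|x\|^2+\|v\|^2\big)\qquad(i>T).$$

These records are convex. They are $O(1)$-Lipschitz on $\mathcal E$, because $\|x_r-x_{r-1}\|\le2\pi m_0/T$. At a zero of the norm, the oracle uses its zero subgradient.

Since $x_T=0$, up to an additive constant we have

$$\frac n{n'\sigma}L_t=\frac12\|x-x_t\|^2+\frac12\|v\|^2+\Psi(x,v),\qquad\Psi=\frac1{n'}\sum_i\|x-Gv-Z_iv/\sigma\|.$$

Thus $w_t^*$ is the image of $(x_t,0)$ under the proximal map of $\Psi$. This map is nonexpansive and fixes 0. Hence $w_0^*=0$, $\|w_t^*\|\le2$ and $V_T\le2\pi m_0$. After rescaling, the path length is at most $V$.

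On $\mathcal E$, there is a matrix $G_0$ with orthonormal rows and $\|G-G_0\|\le2/\sqrt n$. Moreover, $\frac1{n'}\sum_i\|Z_iv\|\le2\|v\|/\sqrt{n'}$. Therefore

$$\big|\Psi(x,v)-\|x-G_0v\|\big|\le\epsilon\|v\|,\qquad\epsilon=\frac2{\sqrt n}+\frac2{\sigma\sqrt{n'}}\le\frac C{C_0}.$$

If $\Psi$ is replaced by $\|x-G_0v\|$, the minimizer is $(x_t/2,G_0^\top x_t/2)$. Indeed, the norm vanishes there, and its subgradient $x_t/2$ certifies optimality. Both objectives are 1-strongly convex, and both minimizers have norm at most 2. Their squared distance is therefore at most $4\epsilon$, which gives

$$\|2v_t^*-G^\top x_t\|\le C\sqrt\epsilon.$$

Strong convexity also gives $\Gamma_t(w_t)\ge\frac\sigma4\|v_t-v_t^*\|^2$.

Apply Lemma 5 with $y_t=2v_t$. Its bound is $2^Me^{-d_0m_0/10}$. This is at most $0.1$ when $M\le cd(1+kT\delta^2)$ for a small enough $c$, because $m_0\ge(1+kT\delta^2)/8$. For $C_0$ large enough, the expected regret on some admissible instance is therefore at least $c\sigma T$. ∎

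#### Proof of Corollary 3

For smooth instances, Theorem 1(i) with $k=\lceil\ln T\ln\ln T\rceil$ gives regret $O(\sqrt T)$ for every $V$. Conversely, take $V=T^{1/3}$ and suppose $k\le T^{1/12}$. Then $N=V$ for large $T$, and Theorem 1(ii) gives regret at least $c\sqrt{T\log T\log\log T/k}$. For this to be at most $2C_1\sqrt T$, we need $k=\Omega(\log T\log\log T)$.

For Lipschitz instances, Theorem 2(i) with $k=\lceil\sqrt T\rceil$ gives regret $O(\sqrt T)$ for every $V$. Conversely, take $V=\sqrt T$ and suppose $k\le\epsilon\sqrt T$ for a fixed small $\epsilon>0$. For large $n$, we have $\delta\ge c\epsilon^{-1/3}/\sqrt n$. Theorem 2(ii) then gives regret at least $c\epsilon^{-1/3}\sqrt T$. This exceeds $2C_1\sqrt T$ when $\epsilon$ is small enough. ∎
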